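# Exact Fritz John Type Duality in Convex Continuous Programming without Regularity Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** A dual is formulated for the nondifferentiable continuous programming problem with equality and inequality constraints. At each instant its variable is a finite ordered list of affine functions, which act as Fritz John multipliers. The data are assumed measurable in time, with convex objective and inequality constraints and affine equality constraints. The dual is then shown to attain its maximum with no duality gap. No constraint qualification, closed range hypothesis or growth condition is used. When the optimal value is finite, a dual solution yields a costate that is approximately differentiable almost everywhere and locally of bounded variation on a dense open set. This gives Euler–Lagrange conditions in normal form that are necessary and sufficient for optimality among absolutely continuous arcs. They involve the state constraints implied by the problem and a sign condition on the singular part of the costate. Examples show that first order data along the arc cannot replace these conditions and that the dense open set cannot be enlarged. Finally, a nonconvex problem with polynomial data is given whose optimal solution has no Fritz John multipliers, even among distributions.

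**Key words:** Fritz John type duality; Continuous programming; Constraint qualification; Costate; Natural boundary conditions

## 1. INTRODUCTION

Strong duality theorems ordinarily begin with a constraint qualification. Weir and Mond [1] proposed to avoid it by building the dual on the Fritz John conditions. Husain, Ahmed and Shah [2] carried this plan over to the nondifferentiable continuous program of Chandra, Craven and Husain [3], with equality as well as inequality constraints. Their aim was a duality theory free of regularity conditions, but two such conditions remain in [2]. The multiplier rule behind strong duality assumes that the linearized equality constraints have closed range. Weak duality is protected from a vanishing cost multiplier by a strict form of pseudoconvexity of the constraints. It is therefore natural to ask whether *every* convex continuous program has an exact dual, and a costate that certifies optimality.

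In finite dimensions the corresponding question was settled by Ben-Israel, Ben-Tal and Zlobec [4] and by Borwein and Wolkowicz [5], who add to the Kuhn–Tucker conditions the restrictions that the constraints imply. Craven and Zlobec [6] extended this approach to Banach spaces and to convex control problems, assuming that the feasible set has a relative radial point. The duality theory of convex problems of Bolza, due to Rockafellar [7, 8] and developed by Pennanen and Perkkiö [9], uses interiority, semicontinuity and integrability hypotheses. Slater type conditions are used for mixed constraints in [10] and for continuous linear programs in [11]. For nonregular mixed constraints there are necessary conditions of Fritz John type [12], whose nondegeneracy needs further hypotheses [13]. Sequential multiplier rules [14] need no qualification, but they replace the multiplier by a sequence.

In this paper the question is answered affirmatively for convex data that are merely measurable in time.

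- A dual with at most $n+2$ affine functions at each instant, where $n$ is the dimension of the state, is always solvable and has no gap (Theorem 2). Its constraint is local in time and is stated along arcs.
- If the optimal value is finite, the cost-bearing part of a dual solution is automatically regular and satisfies a pointwise inequality (Theorems 4 and 5).
- Optimality is *equivalent* to an Euler–Lagrange system with cost multiplier one, taken relative to the implied state constraints (Theorem 6).

To our knowledge, no such characterization was available for all convex problems. Section 5 shows why the classical conditions cannot do the same work. The need for some hypothesis on the range is known in Banach spaces [15]. Theorem 7 shows that, without convexity, neither polynomial data nor distributional multipliers restore the Fritz John rule.

Several ingredients are borrowed. Lexicographic separation is classical [16], and limits of linear functions are studied systematically in [17]. Constructing supporting prices date by date goes back to Weitzman [18] and, in continuous time, to Benveniste and Scheinkman [19], under interiority assumptions. Duality by general nonlinear verification functions is treated by Vinter [20]. Passing to the affine hull of the feasible set follows [4, 5].

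## 2. STATEMENT OF THE PROBLEMS AND PRELIMINARIES

Let $I=[a,b]$. An *arc* is an absolutely continuous map of a subinterval of $I$ into $R^n$. We consider the following problem.

**(CEP):** Minimize
$$\int_I\Big\{f(t,x(t),\dot x(t))+\big(x(t)^TB(t)x(t)\big)^{1/2}\Big\}\,dt$$
subject to
$$x(a)=\alpha,\qquad x(b)=\beta, \tag{1}$$
$$g(t,x(t),\dot x(t))\le0,\qquad h(t,x(t),\dot x(t))=0\quad\text{a.e. on } I. \tag{2}$$

Except in Theorem 7, we assume that

(i) $f(t,\xi,u)$ and the components $g_1,\dots,g_m$ of $g$ are real valued, measurable in $t$ and convex in $(\xi,u)$;

(ii) $h$ is measurable in $t$ and affine in $(\xi,u)$;

(iii) $B(t)$ is measurable, symmetric and positive semidefinite.

Put $L(t,\xi,u)=f(t,\xi,u)+(\xi^TB(t)\xi)^{1/2}$ where $g\le0$ and $h=0$, and $L=+\infty$ elsewhere. Theorems 1–6 use only that $L$ has values in $(-\infty,+\infty]$, is convex in $(\xi,u)$, and is measurable for the product of the Lebesgue and Borel $\sigma$-fields. They therefore hold for every convex problem of Lagrange.

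An arc $x$ on $[s,t]$ is *admissible* if the positive part of $L(\cdot,x,\dot x)$ is integrable. Its cost is then
$$J_{s,t}(x)=\int_s^tL(\cdot,x,\dot x)\in[-\infty,\infty).$$
Convex combinations and continuous concatenations of admissible arcs are admissible. An admissible arc on $I$ that satisfies (1) is *feasible*. Let $V$ be the infimum of $J_{a,b}$ over feasible arcs, with $V=+\infty$ if there are none.

A *flat* is an affine subspace. For a convex set $X$ we write $\operatorname{ri}X$ for its relative interior, $N_X$ for its normal cone and $\delta_X$ for its indicator function.

**Definition.** A function $\varphi:R^n\to[-\infty,+\infty]$ is *lexicographically affine* if there are affine functions $\ell_1,\dots,\ell_k$ and $\ell_0$, with $0\le k\le n+1$, such that
$$\varphi(\xi)=\begin{cases}+\infty&\text{if the first nonzero term of }\ell_1(\xi),\dots,\ell_k(\xi)\text{ is positive},\\ -\infty&\text{if it is negative},\\ \ell_0(\xi)&\text{if }\ell_1(\xi)=\dots=\ell_k(\xi)=0.\end{cases}$$

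The set where such a function is finite is empty or a flat, and the function is affine there.

**Lemma 1:** *A pointwise limit in $[-\infty,+\infty]$ of a net of affine functions is lexicographically affine.*

*Proof.* The affine functions on a flat form a finite-dimensional space. Along a subnet, either the functions converge to an affine function $\ell_0$, or their norms tend to infinity and the normalized functions converge to a nonzero affine function $\ell_1$. In the second case the limit is $+\infty$ where $\ell_1>0$ and $-\infty$ where $\ell_1<0$. Repeat the argument on $\{\ell_1=0\}$, which is empty or a flat of smaller dimension. The second case occurs at most $n+1$ times. □

We shall also use three standard tools.

First, a real function $\phi$ on an interval is *upper absolutely continuous* if it is the sum of a locally absolutely continuous function and a nonincreasing function. Thus it is locally of bounded variation, with nonpositive singular part, and
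$$\phi(t)-\phi(s)\le\int_s^t\dot\phi\qquad(s<t). \tag{3}$$

Second, the *approximate derivative* at $t$, also denoted by a dot, is the limit of the difference quotients along a measurable set of density one at $t$. It obeys the product rule. If a function agrees on a measurable set with a function that is differentiable a.e., then it has the same approximate derivative a.e. on that set.

Third, if a subset of $I\times R^d$ is Lebesgue–Borel measurable, then its projection on $I$ is Lebesgue measurable and the set has a measurable selection over this projection [21, Theorems III.22 and III.23].

## 3. FRITZ JOHN TYPE DUALITY

The dual variable is a family $\varphi=(\varphi_t)_{t\in I}$ of lexicographically affine functions.

**(FD):** Maximize $\varphi_b(\beta)$ subject to
$$\varphi_a(\alpha)\le0, \tag{4}$$
$$\varphi_t(x(t))\le\varphi_s(x(s))+c \tag{5}$$
whenever $x$ is admissible on $[s,t]$ and $c\ge J_{s,t}(x)$ is real.

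It suffices to impose (5) on short intervals, and (5) does not involve the boundary conditions. Functions $\varphi_t(\xi)=\psi(t)+p(t)^T\xi$ with absolutely continuous $\psi$ and $p$ correspond to the usual Lagrangian dual. The additional functions $\ell_1,\dots,\ell_k$ are never compared with the cost. They play the part of Fritz John multipliers whose cost multiplier is zero, arranged in order of priority.

**Theorem 1 (Weak Duality):** *If $\varphi$ is feasible for (FD), then $\varphi_b(\beta)\le V$.*

*Proof.* Apply (5) to a feasible arc on $[a,b]$ and use (4). □

**Theorem 2 (Strong Duality):** *(FD) has a feasible solution with $\varphi_b(\beta)=V$. This holds whether $V$ is finite or infinite, and whether or not (CEP) has an optimal solution.*

*Proof.* If $V=-\infty$, take $\varphi\equiv-\infty$. Otherwise fix a real $\rho\le V$ and finitely many instances of (5). We first show that these instances, together with (4) and $\varphi_b(\beta)\ge\rho$, can be satisfied by ordinary affine functions.

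Let $a=t_0<\dots<t_N=b$ include the endpoints of all the arcs concerned. Cut each arc at these times, and split its bound $c$ into real bounds for the costs of the pieces. This gives finite families of admissible arcs $x_j$, $j\in K_i$, on $[t_{i-1},t_i]$, with bounds $c_j$. It is enough to find affine functions $A_0,\dots,A_N$ such that
$$A_0(\alpha)\le0,\qquad -A_N(\beta)\le-\rho,\qquad A_i(x_j(t_i))-A_{i-1}(x_j(t_{i-1}))\le c_j\quad(j\in K_i). \tag{6}$$

Suppose that this finite linear system is inconsistent. By Farkas' lemma there are nonnegative weights $\lambda_a,\lambda_b,\lambda_j$ for which the left sides cancel and
$$\sum_j\lambda_jc_j<\lambda_b\rho.$$
Cancellation of the constant terms of the $A_i$ gives $\lambda_a=\sum_{j\in K_i}\lambda_j=\lambda_b$ for each $i$. The strict inequality shows that this common value is positive, and we normalize it to one.

Cancellation of the linear terms now says that the arcs $\sum_{j\in K_i}\lambda_jx_j$ join continuously, start at $\alpha$ and end at $\beta$. By convexity their concatenation is feasible and has cost at most $\sum_j\lambda_jc_j<\rho\le V$. This is impossible, so (6) has a solution.

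Put $\varphi_{t_i}=A_i$, and $\varphi_t=0$ at the other times. Ordering the finite sets of instances by inclusion and the numbers $\rho$ by size, we obtain a net in the compact space $[-\infty,+\infty]^{I\times R^n}$. Let $\varphi$ be the limit of a convergent subnet. Each of (4), (5) and $\varphi_b(\beta)\ge\rho$ is a closed condition that holds eventually, so it holds for $\varphi$. By Lemma 1, each $\varphi_t$ is lexicographically affine. Hence $\varphi$ is feasible and $\varphi_b(\beta)\ge V$. Theorem 1 gives equality. □

**Theorem 3 (Converse Duality):** *Let $V$ be finite and let $\varphi$ be optimal for (FD). Then $\varphi_t(x(t))$ is finite for every feasible $x$ and every $t$. A feasible arc $\bar x$ is optimal for (CEP) if and only if $\varphi_t(\bar x(t))=J_{a,t}(\bar x)$ for all $t\in I$.*

*Proof.* Since $V>-\infty$, every piece of a feasible arc has finite cost. By (4) and (5),
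$$V-J_{t,b}(x)\le\varphi_t(x(t))\le J_{a,t}(x).$$
The two bounds coincide when $x$ is optimal. For the converse, take $t=b$. □

This section applies without change to Lipschitz arcs, and to the piecewise smooth arcs of [2].

## 4. NECESSARY AND SUFFICIENT OPTIMALITY CONDITIONS

The solution given by Theorem 2 comes from a compactness argument, and nothing has yet been said about its dependence on $t$. We now extract a differentiable costate from it. Throughout this section (CEP) is feasible.

A *reduction* is a family of flats $F(t)$ such that $x(t)\in F(t)$ for every feasible $x$ and every $t$. No measurability is required. The least reduction is
$$F_{\min}(t)=\operatorname{aff}\{x(t):x\text{ feasible}\},$$
and it depends only on the feasible set. If $V$ is finite and $\varphi$ is optimal for (FD), then by Theorem 3 the flats on which the $\varphi_t$ are finite also form a reduction. In particular, $\varphi_t$ is finite on $F_{\min}(t)$.

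Fix a reduction $F$. An *internal arc* is a map $x$ on a relatively open subinterval of $I$ that is admissible on each compact subinterval and satisfies $x(t)\in F(t)$ throughout. Feasible arcs are internal. Put
$$X(t)=\{x(t):x\text{ is internal and defined at }t\},\qquad S(t)=\operatorname{aff}X(t).$$
The set $X(t)$ is nonempty and convex. It is the local state constraint of the reduced problem. For $F=F_{\min}$ we have $S=F$.

Let $\Pi(t)$ be the orthogonal projector onto the directions normal to $S(t)$, and write
$$S(t)=\{\xi:\Pi(t)\xi=\sigma(t)\}.$$
These are the *implied state equations*. Let $\Omega\subset I$ be the set of points near which $\dim S(t)$ is constant.

For each nonempty interval $I\cap(r_1,r_2)$ with $r_1,r_2$ rational, choose a countable set of internal arcs on that interval which is dense, for locally uniform convergence, among all internal arcs on it. Let $\mathcal W$ be the union of these sets. At every $t$, the values of the members of $\mathcal W$ are dense in $X(t)$.

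A *frame* is a tuple $w_0,\dots,w_r$ from $\mathcal W$. To a frame we attach

- the matrix $W=[w_1-w_0,\dots,w_r-w_0]$;
- the open set $O$ on which the $w_j(t)$ are defined and affinely independent;
- the set $E=\{t\in O:\dim S(t)=r\}$.

There are countably many frames.

**Lemma 2:** *The sets $E$ are Borel and cover $I$. The set $\Omega$ is open and dense, and each of its points has a neighbourhood contained in one set $E$. The functions $\Pi$ and $\sigma$ are approximately differentiable a.e. Every internal arc satisfies $(x(t),\dot x(t))\in T(t)$ a.e., where*
$$T(t)=\{(\xi,u):\ \Pi(t)\xi=\sigma(t),\quad \dot\Pi(t)\xi+\Pi(t)u=\dot\sigma(t)\}. \tag{7}$$

*Proof.* The values of the members of $\mathcal W$ affinely span $S(t)$, and affine independence persists nearby. Hence $\dim S$ is lower semicontinuous, and the sets $E$ are Borel and cover $I$. In any open interval, $\dim S$ attains its maximum on a nonempty open set, so $\Omega$ is dense. If $t\in\Omega\cap E$, then $E$ contains a neighbourhood of $t$.

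On $E$ we have $\Pi=\mathrm{Id}-W(W^TW)^{-1}W^T$ and $\sigma=\Pi w_0$. The right sides are locally absolutely continuous on $O$, which gives approximate differentiability. The last assertion follows by differentiating $\Pi x=\sigma$. □

**Theorem 4 (Regularity of the Costate):** *Let $\varphi$ be feasible for (FD), and let $F$ be a reduction such that $\varphi_t$ is finite on $F(t)$ for all $t$. Write*
$$\varphi_t(\xi)=\psi(t)+p(t)^T\xi\qquad(\xi\in S(t)),$$
*with $p(t)$ parallel to $S(t)$. Then:*

*(a) $\psi+p^Tx$ is upper absolutely continuous for every internal arc $x$.*

*(b) $\psi$ and $p$ are measurable, approximately differentiable a.e. on $I$, and locally of bounded variation on $\Omega$.*

*(c) For almost every $t$,*
$$\dot\psi(t)+\dot p(t)^T\xi+p(t)^Tu\le L(t,\xi,u)\qquad\text{for all }(\xi,u)\in T(t)\text{ with }\xi\in X(t). \tag{8}$$

*Proof.* **Step 1: assertions (a) and (b).** Along an internal arc, $\varphi_t(x(t))$ is finite. By (5), $L(\cdot,x,\dot x)$ is then locally integrable and $\varphi_t(x(t))-\int^tL(\cdot,x,\dot x)$ is nonincreasing. This proves (a).

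Given a frame, let $d(t)$ have components $\varphi_t(w_j(t))-\varphi_t(w_0(t))$, $j=1,\dots,r$. On $E$,
$$p=W(W^TW)^{-1}d,\qquad \psi=\varphi_t(w_0)-p^Tw_0.$$
By (a), these formulas define functions of locally bounded variation on $O$. Lemma 2 now gives (b). Differentiating the nonincreasing function above, we obtain for each internal arc
$$\dot\psi+\dot p^Tx+p^T\dot x\le L(t,x,\dot x)\quad\text{a.e.} \tag{9}$$

**Step 2: from arcs to points.** Fix a frame. Let $\Delta=\{\lambda\in R^r:\lambda\ge0,\ \sum\lambda_j\le1\}$. For $\lambda,e\in R^r$ put
$$\xi=w_0+W\lambda,\qquad u=\dot w_0+\dot W\lambda+We, \tag{10}$$
$$G(t,\lambda,e)=L(t,\xi,u)-\dot\psi-\dot p^T\xi-p^Tu.$$
The function $G$ is jointly measurable and convex in $(\lambda,e)$. For $\lambda\in\Delta$ we have $G(t,\lambda,0)\le G_0(t)$, where $G_0(t)$ is the largest of the values at the vertices of $\Delta$. The function $G_0$ is finite a.e. We claim that, for almost every $t\in O$,
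$$G(t,\lambda,e)\ge0\qquad\text{for all }\lambda\in\operatorname{int}\Delta,\ e\in R^r. \tag{11}$$
For $r=0$ this is (9), so let $r\ge1$.

Suppose that (11) fails on a set of positive measure. By measurable selection there are measurable functions $\lambda(t),e(t)$ violating it on a set $A$ of positive measure. Shrinking $A$, we may assume that it lies in a compact interval $I'\subset O$, and that there are constants $\delta,K>0$ for which, on $A$,
$$G(t,\lambda(t),e(t))\le-\delta,\qquad \operatorname{dist}(\lambda(t),\partial\Delta)\ge\delta,$$
$$|e|,\ G_0,\ |\dot\psi|,\ |p|,\ |\dot p|,\ |\dot w_j|\le K.$$
Choose $\varepsilon\in(0,1)$ with $\varepsilon K<(1-\varepsilon)\delta$. Shrink $A$ once more, keeping its measure $|A|$ positive, so that $K|A|\le\varepsilon\delta/2$ and all the values of $\lambda$ on $A$ lie within $\varepsilon\delta/2$ of one of them, say $\lambda^0$. Define
$$\hat\lambda(t)=\lambda^0+(1-\varepsilon)\int_{A\cap[a,t]}e,\qquad x=w_0+W\hat\lambda\quad\text{on }I'.$$
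Then $|\hat\lambda-\lambda^0|\le\varepsilon\delta/2$. Hence $\hat\lambda(t)\in\Delta$ and $x(t)\in F(t)$ throughout $I'$.

Almost everywhere off $A$, the derivative of $\hat\lambda$ vanishes, so $L(t,x,\dot x)\le\max_jL(t,w_j,\dot w_j)$.

On $A$ we have $|\hat\lambda-\lambda|\le\varepsilon\delta$, so the point $\lambda'=\lambda+(\hat\lambda-\lambda)/\varepsilon$ belongs to $\Delta$. Moreover, a.e. on $A$,
$$\Big(\hat\lambda,\frac{d\hat\lambda}{dt}\Big)=(1-\varepsilon)(\lambda,e)+\varepsilon(\lambda',0).$$
Convexity gives
$$L(t,x,\dot x)-\dot\psi-\dot p^Tx-p^T\dot x\le-(1-\varepsilon)\delta+\varepsilon K<0\quad\text{a.e. on }A.$$
In particular, $L(t,x,\dot x)$ is essentially bounded above on $A$. Thus $x$ is an internal arc on the interior of $I'$, and it violates (9). This proves (11).

**Step 3: assertion (c).** Discard a null set of times, so that (11) holds for all frames, and so that $(w,\dot w)\in T(t)$ and $L(t,w,\dot w)<\infty$ for all $w\in\mathcal W$ defined at $t$. Fix one of the remaining times $t$, and let $(\xi,u)\in T(t)$.

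Suppose first that $\xi\in\operatorname{ri}X(t)$. By density there is a frame with $t\in E$ and $\xi=w_0+W\lambda$ for some $\lambda\in\operatorname{int}\Delta$. The pair $(\xi,\dot w_0+\dot W\lambda)$ is a convex combination of points of $T(t)$, so it lies in $T(t)$. By (7),
$$\Pi(u-\dot w_0-\dot W\lambda)=0.$$
The columns of $W(t)$ span the kernel of $\Pi(t)$. Hence $(\xi,u)$ has the form (10), and (11) gives (8).

For the general case, take any frame with $t\in E$ and let $(\xi^0,u^0)$ be the barycentre of the pairs $(w_j,\dot w_j)$. Then
$$(\xi^0,u^0)\in T(t),\qquad \xi^0\in\operatorname{ri}X(t),\qquad L(t,\xi^0,u^0)<\infty. \tag{12}$$
If $\xi\in X(t)$, the first case applies to $(1-\varepsilon)(\xi,u)+\varepsilon(\xi^0,u^0)$. Use the convexity of $L$ and let $\varepsilon\downarrow0$. □

Theorem 4 yields a second dual, whose variables are ordinary functions. Take $F=F_{\min}$.

**(PD):** Maximize
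$$\psi(b)+p(b)^T\beta-\psi(a)-p(a)^T\alpha$$
over functions $\psi,p$ that are approximately differentiable a.e., subject to (8) a.e. and to the upper absolute continuity of $\psi+p^Tx$ for every feasible $x$.

**Theorem 5 (Pointwise Duality):** *If $V$ is finite, then the maximum in (PD) is attained and equals $V$.*

*Proof.* For a feasible arc $x$, apply (3) to $\psi+p^Tx$ and use Lemma 2 and (8). This shows that the objective of (PD) is at most $J_{a,b}(x)$. Theorems 2–4 provide a feasible pair whose value is $\varphi_b(\beta)-\varphi_a(\alpha)\ge V$. □

We come to the main result.

**Theorem 6 (Necessary and Sufficient Optimality Conditions):** *Let $\bar x$ be a feasible arc of finite cost, and take $F=F_{\min}$. Then $\bar x$ is optimal for (CEP) if and only if there is a function $p:I\to R^n$, approximately differentiable a.e., such that:*

*(i) $p^T(x-\bar x)$ is upper absolutely continuous for every feasible $x$;*

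*(ii) for almost every $t$ there is $\nu\in N_{X(t)}(\bar x(t))$ with*
$$\big(\dot p(t)-\nu,\ p(t)\big)\in\partial\big(L(t,\cdot,\cdot)+\delta_{T(t)}\big)\big(\bar x(t),\dot{\bar x}(t)\big). \tag{13}$$

*When $\bar x$ is optimal, $p$ can be chosen so that in addition:*

*(iii) condition (i) holds for every internal arc, $p$ is locally of bounded variation on $\Omega$, and on $\Omega\cap(a,b)$ the singular part of $dp$ has the form $\nu_s\,d\mu$, with $\mu\ge0$ and $\nu_s(t)\in N_{X(t)}(\bar x(t))$ for $\mu$-almost every $t$.*

*The sufficiency holds for every reduction $F$. The necessity holds for every reduction on which some optimal solution of (FD) is finite.*

*Proof.* **Sufficiency.** Let $x$ be feasible and put $\phi=p^T(x-\bar x)$. By Lemma 2, $(x,\dot x)\in T(t)$ a.e., and $x(t)\in X(t)$ for all $t$. Hence (13) gives, a.e.,
$$\dot\phi=\dot p^T(x-\bar x)+p^T(\dot x-\dot{\bar x})\le L(t,x,\dot x)-L(t,\bar x,\dot{\bar x})+\nu^T(x-\bar x)\le L(t,x,\dot x)-L(t,\bar x,\dot{\bar x}).$$
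Since $\phi(a)=\phi(b)=0$, inequality (3) yields $J_{a,b}(x)\ge J_{a,b}(\bar x)$.

**Necessity.** Let $\varphi$ be optimal for (FD) and finite on $F$. For $F=F_{\min}$, such a $\varphi$ exists by Theorems 2 and 3. Take $\psi$ and $p$ from Theorem 4. By Theorem 3,
$$\psi(t)+p(t)^T\bar x(t)=J_{a,t}(\bar x).$$
This function is absolutely continuous. Subtracting it from $\psi+p^Tx$ proves (i) for every internal arc. Differentiating it shows that (8) holds with equality at $(\bar x(t),\dot{\bar x}(t))$ for almost every $t$. Therefore $(\dot p,p)$ is a subgradient at that point of
$$L(t,\cdot,\cdot)+\delta_{T(t)}+\delta_{X(t)\times R^n}.$$
By (12), the domain of $L+\delta_{T(t)}$ meets the interior of $X(t)\times R^n$ relative to the flat $S(t)\times R^n$. The Moreau–Rockafellar sum rule in that flat gives (13). The directions normal to the flat are absorbed in $\nu$.

By Theorem 4(b), $p$ is locally of bounded variation on $\Omega$. Write the singular part of $dp$ as $\nu_s\,d\mu$, with $\mu\ge0$ singular. For $w\in\mathcal W$, the singular part of $d(p^T(w-\bar x))$ is $\nu_s^T(w-\bar x)\,d\mu$, and it is nonpositive by (i). Since $\mathcal W$ is countable and its values are dense in $X(t)$, assertion (iii) follows. □

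The same $p$ serves all optimal arcs. If $L(t,\cdot,\cdot)$ is strictly convex on its domain, then an optimal arc is recovered from $p$: for almost every $t$, the pair $(\bar x(t),\dot{\bar x}(t))$ is the only point at which equality holds in (8). All the proofs of this section also apply when arcs are required to be Lipschitz.

Condition (13) can be written with multipliers for the individual constraints. A convex function is *faithfully convex* [22] if, whenever it is affine on a segment, it is affine on the line containing that segment. Affine functions, convex quadratics and all real analytic convex functions have this property. Put
$$C(t)=\{(\xi,u)\in T(t):\ g(t,\xi,u)\le0,\ h(t,\xi,u)=0\},$$
and let $M(t)$ be the linear subspace parallel to $\operatorname{aff}C(t)$.

**Corollary (Multiplier Form):** *Suppose that each $g_j(t,\cdot,\cdot)$ is faithfully convex. Then (13) is equivalent to the existence of $y(t)\in R^m$ and $\omega(t)\in R^n$ such that, at $(t,\bar x(t),\dot{\bar x}(t))$,*
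$$(\dot p-B\omega-\nu,\ p)\in\partial f+\sum_jy_j\,\partial g_j+M(t)^\perp, \tag{14}$$
$$y\ge0,\qquad y^Tg=0,\qquad \omega^TB\omega\le1,\qquad \bar x^TB\omega=(\bar x^TB\bar x)^{1/2}.$$

*Proof.* We have $L+\delta_T=f+(\xi^TB\xi)^{1/2}+\delta_C$, and the first two terms are finite and convex. The subgradients of the square root term are the vectors $(B\omega,0)$ described in the statement. It remains to compute $N_C$.

If $g_j$ vanishes on $C$, then faithful convexity shows that it vanishes on $\operatorname{aff}C$. Each remaining $g_j$ is negative somewhere on $C$, so by averaging they are all negative at one point of $C$. Thus $C$ is defined within $\operatorname{aff}C$ by inequalities satisfying Slater's condition. The finite-dimensional Kuhn–Tucker theorem now expresses $N_C$ as the set of vectors in $\sum_jy_j\partial g_j+M^\perp$ with $y\ge0$ and $y^Tg=0$. □

The space $M(t)^\perp$ contains the usual terms $(h_\xi^Tz,h_u^Tz)$, together with the multipliers of the implied equations. The corollary applies, in particular, to every problem (CEP) with linear constraints and measurable coefficients.

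Suppose, as a special case, that the states of the feasible arcs affinely span $R^n$ at each $t\in(a,b)$. Then $T(t)=R^{2n}$ and $\Omega\supset(a,b)$. Conditions (ii) and (iii) become Euler–Lagrange conditions of the kind in [8], for a costate of locally bounded variation and the state constraint $X(t)$. Even in this case, Theorem 6 needs no semicontinuity or integrability hypothesis on the data.

## 5. FAILURE OF THE CLASSICAL CONDITIONS

The constraint (5) is stated along arcs, and Theorem 6 refers to implied state constraints. The first example shows that some information of this kind is unavoidable.

**Example 1.** For $k=1,2$, let $\gamma_k(u)=0$ for $u\le0$ and $\gamma_k(u)=u/|\log u|^k$ for $0<u\le1/e$. Continue $\gamma_k$ affinely to a convex $C^1$ function. Consider the problem

Minimize $-\int_0^1x\,dt$ subject to $x(0)=x(1)=0$ and $\gamma_k(\dot x)-x\le0$.

The constraint says that $x\ge0$ and $\dot x\le\gamma_k^{-1}(x)$, where the inverse is taken on $[0,\infty)$. As $x\downarrow0$, we have $\gamma_k^{-1}(x)\sim x|\log x|^k$.

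For $k=1$, Osgood's criterion shows that an admissible arc cannot leave zero. Thus $\bar x=0$ is optimal. For $k=2$, the equation $\dot x=\gamma_2^{-1}(x)$ has a nonzero solution starting from zero. Following it until $t=1/2$ and then descending linearly gives a feasible arc of negative cost.

Along $\bar x=0$, the data of the two problems have the same values and gradients. The pointwise constraint sets also have the same cone of feasible directions, namely $\{\xi>0\}\cup\{\xi=0,\ u\le0\}$. Hence no condition built only from these objects is both necessary and sufficient.

For $k=1$, the Fritz John equation with cost multiplier $\tau$ reads $-\tau-y(t)=0$, which has no nontrivial nonnegative solution. So the rule in the form quoted in [2] can fail even without equality constraints. In contrast, (FD) is solved by $\varphi_t(\xi)=-\infty,\ 0,\ +\infty$ for $\xi<0,\ \xi=0,\ \xi>0$ respectively.

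The second example shows that $\Omega$ cannot be enlarged, even for linear problems with smooth data.

**Example 2.** Let $Z\subset I$ be a Cantor set containing $a$ and $b$, possibly of almost full measure. Let $\theta\ge0$ be a $C^\infty$ function whose zero set is $Z$. Consider the problem

Minimize $\int_Ix\,dt$ subject to $x(a)=x(b)=0$, $\ \theta\dot x=\dot\theta x$ and $-\theta^2\le x\le\theta$.

On each gap of $Z$, a feasible arc equals $c\theta$ with $0\le c\le1$, and every such $c$ occurs. Thus $\bar x=0$ is optimal and $\Omega=I\setminus Z$.

Near a point of a gap, both $c\theta$ and $-c\theta$ are internal for small $c>0$. Conditions (ii) and (iii) therefore force $p\theta$ to be locally absolutely continuous on the gap, with derivative $\theta$. So $p\theta$ is strictly increasing and cannot tend to zero at both ends of the gap. Hence $p$ is unbounded on every gap. Every neighbourhood of a point of $Z$ contains a gap, so $p$ is unbounded near every point of $Z$.

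One might hope to remove the closed range hypothesis for sufficiently simple data by admitting generalized functions as multipliers. The next theorem rules this out when $h$ is allowed to be nonlinear. The construction uses the Stokes phenomenon of Euler's equation $v^2\,dw/dv+w=v$; see [23].

**Theorem 7 (Nonexistence of Fritz John Multipliers):** *There is a problem of the form (CEP) with $n=4$, $B=0$, no inequality constraints and polynomial $f,h$, which has the following properties. The zero arc is its only feasible arc, and so is optimal. Yet, along this arc, the equation*
$$\tau f_\xi+h_\xi^Tz-\frac d{dt}\big(\tau f_u+h_u^Tz\big)=0\quad\text{on }(a,b) \tag{15}$$
*has no solution $(\tau,z)\ne0$ with $\tau$ real and $z$ a distribution.*

*Proof.* Let $I=[-2,2]$ and $x=(v,w)\in\mathbb C^2=R^4$. Put $P(t)=(1-t^2)^3$ and $Q(t)=i-t$. The constraints are $x(\pm2)=0$ and
$$P\dot v-Qv=0,\qquad Pv\dot w+Q(w-v)=0. \tag{16}$$
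On each of the intervals $I_1=(-2,-1)$, $I_2=(-1,1)$ and $I_3=(1,2)$, the solutions of the first equation are the multiples of
$$v_j(t)=\exp\Big(-\frac1{4(1-t^2)^2}+i\vartheta_j(t)\Big),\qquad \dot\vartheta_j=\frac1P.$$
All derivatives of $v_j$ tend to zero at those ends of $I_j$ that equal $\pm1$. By the Weierstrass approximation theorem there is an integer $q\ge0$ with $\int_{I_2}t^qv_2\,dt\ne0$. Take $f=\operatorname{Re}(t^qv)$.

**The feasible set.** The boundary conditions give $v=0$ on $I_1\cup I_3$. Since $Q$ has no real zero, $w=0$ wherever $v$ vanishes on an interval. It remains to exclude $v=cv_2$ on $I_2$ with $c\ne0$. In that case put $\zeta=1/v$. By (16), $\dot w=\dot\zeta\,(w-1/\zeta)$, so
$$\frac d{dt}\big(e^{-\zeta}w\big)=-\frac{e^{-\zeta}}{\zeta}\,\dot\zeta.$$
As $t\uparrow1$, we have $|\zeta|\to\infty$, and $\arg\zeta$ decreases to $-\infty$. Let $t_1<t_2<\cdots$ be successive times at which $\zeta$ is real and positive, and put $\zeta_l=\zeta(t_l)$. Between $t_l$ and $t_{l+1}$, the point $\zeta$ turns once clockwise around the origin. The residue theorem gives
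$$e^{-\zeta_{l+1}}w(t_{l+1})-e^{-\zeta_l}w(t_l)=2\pi i-\int_{\zeta_l}^{\zeta_{l+1}}\frac{e^{-s}}{s}\,ds.$$
The imaginary part of the right side is $2\pi$. The left side tends to zero, because $w$ is bounded and $\zeta_l\to+\infty$. This contradiction shows that only the zero arc is feasible.

**The multipliers.** Combine the four real components of $z$ into two complex distributions $z_1,z_2$. Equation (15) says that the real part of
$$\tau\int t^q\chi_1\,dt+\langle z_1,P\dot\chi_1-Q\chi_1\rangle+\langle z_2,Q(\chi_2-\chi_1)\rangle$$
vanishes for all complex test functions $\chi_1,\chi_2$ on $(-2,2)$. Multiplying the test functions by $i$ shows that the whole expression vanishes.

Taking $\chi_1=0$ gives $z_2=0$. Taking for $\chi_1$ the function $v_2$, extended by zero, gives $\tau=0$. Hence $(Pz_1)'+Qz_1=0$, and on $I_j$ we have $Pz_1=c_j/v_j$ for a constant $c_j$.

Let $\eta$ be smooth on $I_j$, equal to one near an end that equals $\pm1$, and equal to zero near the other end. Then $\chi_1=\eta v_j$, extended by zero, is a test function, and $P\dot\chi_1-Q\chi_1=P\dot\eta v_j$. Therefore $c_j\int\dot\eta\,dt=0$, so $c_j=0$.

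Thus $z_1$ is supported in $\{-1,1\}$. Suppose that it is nonzero at one of these points, with order $d$ there. Then $Qz_1$ has order exactly $d$. Since $P$ has a triple zero, $(Pz_1)'$ vanishes near that point or has order at most $d-2$. This contradicts $(Pz_1)'=-Qz_1$. Hence $z_1=0$. □

## 6. PROBLEMS WITH NATURAL BOUNDARY VALUES

Return to the assumptions (i)–(iii) of Section 2, and let $(\mathrm{CEP_N})$ be (CEP) without the conditions (1). Its dual is the following.

**$(\mathrm{FD_N})$:** Maximize $\inf_\xi\varphi_b(\xi)$ subject to (5) and $\varphi_a\le0$ on $R^n$.

Theorems 1–3 hold for this pair. In (6), the first two inequalities are now imposed at finitely many points. The Farkas weights then produce an admissible arc joining barycentres of those points, and the rest of the proof is unchanged.

If $V$ is finite and $\varphi$ is optimal, then $\varphi_a$ is bounded above, $\varphi_b$ is bounded below, and each is finite somewhere. A lexicographically affine function with either of these pairs of properties is constant. Theorem 6 therefore holds for $(\mathrm{CEP_N})$ with the additional conditions
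$$p(a)=p(b)=0.$$
In the sufficiency proof, these conditions supply $\phi(a)=\phi(b)=0$.

## 7. NONLINEAR PROGRAMMING PROBLEMS

Let the data of $(\mathrm{CEP_N})$ be independent of $t$ and $\dot x$, and adjoin the equation $\dot x=0$. The problem becomes the following.

**$(\mathrm{CEP_1})$:** Minimize $f(x)+(x^TBx)^{1/2}$ subject to $g(x)\le0$ and $h(x)=0$.

If $C$ is its feasible set, then $F_{\min}(t)=\operatorname{aff}C$ and $X(t)=C$. One may take $p=0$ and $\nu=0$. For faithfully convex constraints, (14) then reads
$$0\in\partial f(\bar x)+B\omega+\sum_jy_j\,\partial g_j(\bar x)+(\operatorname{aff}C-\bar x)^\perp,$$
with the same conditions on $y$ and $\omega$. This is the known characterization of optimality without a constraint qualification [4, 5]. Theorem 6 is its counterpart in continuous time, and it needs no assumption that the set of feasible arcs has a relative interior or radial point.

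## REFERENCES

[1] Weir, T., & Mond, B. (1986). Sufficient Fritz John optimality conditions and duality for nonlinear programming problems. *Opsearch, 23*, 129–141.

[2] Husain, I., Ahmed, A., & Shah, A. R. (2013). Fritz John type duality in nondifferentiable continuous programming with equality and inequality constraints. *Studies in Mathematical Sciences, 7*(1), 1–14.

[3] Chandra, S., Craven, B. D., & Husain, I. (1985). A class of nondifferentiable continuous programming problems. *J. Math. Anal. Appl., 107*, 122–131.

[4] Ben-Israel, A., Ben-Tal, A., & Zlobec, S. (1981). *Optimality in nonlinear programming: A feasible directions approach.* Wiley.

[5] Borwein, J. M., & Wolkowicz, H. (1981). Regularizing the abstract convex program. *J. Math. Anal. Appl., 83*, 495–530.

[6] Craven, B. D., & Zlobec, S. (1980). Complete characterization of optimality for convex programming in Banach spaces. *Applicable Analysis, 11*, 61–78.

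[7] Rockafellar, R. T. (1971). Existence and duality theorems for convex problems of Bolza. *Trans. Amer. Math. Soc., 159*, 1–40.

[8] Rockafellar, R. T. (1976). Dual problems of Lagrange for arcs of bounded variation. In *Calculus of variations and control theory* (pp. 155–192). Academic Press.

[9] Pennanen, T., & Perkkiö, A.-P. (2014). Duality in convex problems of Bolza over functions of bounded variation. *SIAM J. Control Optim., 52*, 1481–1498.

[10] Becerril, J., & Hermosilla, C. (2022). Optimality conditions for linear-convex optimal control problems with mixed constraints. *J. Optim. Theory Appl., 194*, 795–820.

[11] Shindin, E., & Weiss, G. (2014). *Symmetric strong duality for a class of continuous linear programs with constant coefficients.* arXiv:1403.0112.

[12] Dmitruk, A. V., & Osmolovskii, N. P. (2022). Local minimum principle for an optimal control problem with a nonregular mixed constraint. *SIAM J. Control Optim., 60*, 1919–1941.

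[13] Becerril, J., & Cortez, K. (2026). *Nondegeneracy conditions for control problems with nonregular mixed constraints.* arXiv:2608.13834.

[14] Thibault, L. (1997). Sequential convex subdifferential calculus and sequential Lagrange multipliers. *SIAM J. Control Optim., 35*, 1434–1444.

[15] Brokate, M. (1980). A regularity condition for optimization in Banach spaces: Counter examples. *Appl. Math. Optim., 6*, 189–192.

[16] Martínez-Legaz, J.-E., & Singer, I. (1987). Lexicographical separation in $R^n$. *Linear Algebra Appl., 90*, 147–163.

[17] Dudík, M., Schapire, R. E., & Telgarsky, M. (2022). *Convex analysis at infinity: An introduction to astral space.* arXiv:2205.03260.

[18] Weitzman, M. L. (1973). Duality theory for infinite horizon convex models. *Management Science, 19*, 783–789.

[19] Benveniste, L. M., & Scheinkman, J. A. (1982). Duality theory for dynamic optimization models of economics: The continuous time case. *J. Economic Theory, 27*, 1–19.

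[20] Vinter, R. (1993). Convex duality and nonlinear optimal control. *SIAM J. Control Optim., 31*, 518–538.

[21] Castaing, C., & Valadier, M. (1977). *Convex analysis and measurable multifunctions.* Lecture Notes in Mathematics 580. Springer.

[22] Rockafellar, R. T. (1971). Ordinary convex programs without a duality gap. *J. Optim. Theory Appl., 7*, 143–148.

[23] Loday-Richaud, M. (2016). *Divergent series, summability and resurgence II.* Lecture Notes in Mathematics 2154. Springer.
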